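\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{The Exact Arithmetic Condition for Convergent Expansions of Regular
Pontryagin Extremals with Incommensurate Fractional Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study analytic Bolza problems governed by Caputo equations of several orders
$\alpha_1,\dots,\alpha_r\in(0,1)$. We consider the Pontryagin extremals that are
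regular at the initial time, in the sense that the control is there an analytic
function of time, state and adjoint variable. For $1,\alpha_1,\dots,\alpha_r$
linearly independent over $\mathbb{Q}$, we find a necessary and sufficient condition
on the orders for all such extremals, of all such problems, to be convergent power
series in $t,t^{\alpha_1},\dots,t^{\alpha_r}$ near $t=0$. The condition replaces
Brjuno's sum by an increasing sequence of concave functions. When it fails,
divergence occurs for the unique solution of a strictly concave problem with $7r$
states. Already for two orders the condition is strictly weaker than Brjuno's, and it
depends on the directions of the small divisors as well as on their sizes.
\end{abstract}

\section{Introduction}

The Pontryagin maximum principle \cite{Pon} turns an optimal control problem into a
boundary value problem for the state and an adjoint variable. For ordinary
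differential equations with analytic data, the local form of its solutions is then
immediate. Wherever the maximality condition determines the control analytically, an
extremal is a convergent Taylor series.

Fractional versions of the principle are due to Kamocki \cite{Kam}, to Bergounioux
and Bourdin \cite{BB} and, for singular Volterra equations, to Lin and Yong
\cite{LY}. Nda\"{\i}rou and Torres \cite{NT} formulated it for incommensurate
systems, in which each state has its own Caputo order (see \cite{Bou} for the
underlying Cauchy theory). They propose to eliminate the control and solve the
remaining system, they treat an example whose adjoint variables are power functions,
and they name computation as the next task. This raises the question of what replaces
the Taylor series. For an analytic initial value problem of order $\alpha$ the answer
is classical: the solution is a convergent series in $t$ and $t^\alpha$, with no
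restriction on $\alpha$ \cite{Lub}. Fractional powers are accordingly a standard
basis for computation \cite{PF}.

An extremal, however, couples left fractional integrals with right ones. A right
integral that produces the power $t^{k\cdot\alpha}$, where
$k\cdot\alpha=k_1\alpha_1+\dots+k_r\alpha_r$, divides it by $\sin(\pi k\cdot\alpha)$.
Incommensurate orders thus lead to a nonlinear small divisor problem with $r$
frequencies. In holomorphic dynamics, such problems were solved by Siegel \cite{Sie}
and Brjuno \cite{Brj} under growth conditions on the divisors, and Yoccoz \cite{Yoc}
showed that Brjuno's condition is optimal for one frequency; see also \cite{Dav}. The
closest occurrence that we know for fractional power series concerns linear elliptic
problems at a corner \cite{CDDM}. We know of no earlier arithmetic criterion for
extremals with several orders.

Our aim is to settle the question exactly, for any number of orders. Assume that
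$1,\alpha_1,\dots,\alpha_r$ are linearly independent over $\mathbb{Q}$. We prove that
the regular extremals of all analytic problems with these orders have convergent
expansions at the initial time if and only if $\alpha$ satisfies the
\emph{directional Brjuno condition} of Definition~\ref{def:D}. This condition holds
for almost every $\alpha$. For $r=1$ it is Brjuno's condition, but our concern is
$r\ge2$, where it is new. The reason for the difference is that a small divisor at
$k$ can be used repeatedly in the coefficient of a much larger $k'$ only as far as
multiples of $k$ fit inside $k'$.

Sufficiency follows the majorant and counting method of \cite{Sie,Brj,Dav}. The main
work is necessity. The divisors have both signs, resonances of different scales
overlap, and an unbounded number of directions must be recorded with a fixed number
of states. We construct exact polynomial solutions at rapidly increasing scales, in
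the general spirit of Anosov and Katok \cite{AK}. Each step exploits chosen
resonances and cancels the effect of the others. The directions are stored in $r$
polynomials by a device adapted from linear systems of parameters for face rings
\cite{Sta}. The return from complex to real data uses an argument of Ilyashenko
\cite{Ily} and P\'erez-Marco \cite{PM}.

Section~\ref{sec:prel} contains the formulas for fractional integrals and the
arithmetic condition. In Section~\ref{sec:main} we pose the control problem, prove
convergence (Proposition~\ref{prop:conv}), construct a divergent solution
(Proposition~\ref{prop:div}) and deduce the criterion (Theorem~\ref{thm}).
Section~\ref{sec:ex} exhibits two pairs of orders that generate the same group modulo
one and behave in opposite ways. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We write $\N=\{0,1,\dots\}$, $|k|=k_1+\dots+k_r$ and $\one=(1,\dots,1)$. The unit
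vectors are $\uu_1,\dots,\uu_r$, and inequalities between vectors are coordinatewise.
The distance from $s\in\R$ to $\Z$ is $\langle s\rangle$, and $\chi_S$ is the
indicator function of a set $S$. For $0<\nu<1$,
\[
I^\nu_{0+}\psi(t)=\frac1{\Gamma(\nu)}\int_0^t(t-s)^{\nu-1}\psi(s)\,ds,\qquad
I^\nu_{b-}\psi(t)=\frac1{\Gamma(\nu)}\int_t^b(s-t)^{\nu-1}\psi(s)\,ds.
\]
The Caputo equation ${}^cD^\nu_{0+}x=\psi$ means $x=x(0)+I^\nu_{0+}\psi$.

\begin{Lemma}[Integrals of powers]\label{lem:pow}
Let $\mu\ge0$ and $\mu+\nu\notin\Z$. On $[0,1]$,
\begin{equation}\label{eq:pow}
I^\nu_{0+}t^\mu=\frac{\Gamma(\mu+1)}{\Gamma(\mu+\nu+1)}\,t^{\mu+\nu},\qquad
I^\nu_{1-}t^\mu=\frac{\sin\pi\mu}{\sin\pi(\mu+\nu)}\,I^\nu_{0+}t^\mu
+\sum_{j\ge0}c_jt^j,
\end{equation}
where $\sum|c_j|\le C_\nu/\langle\mu+\nu\rangle$. Moreover, if $\psi\in C[0,b]$ is
$O(t^M)$ with $M\in\N$, then $I^\nu_{b-}\psi$ is a polynomial plus $O(t^M)$ as
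$t\to0$.
\end{Lemma}

\begin{proof}
The first formula is the Beta integral. For the second, write
$(s-t)^{\nu-1}=\sum_j b_jt^js^{\nu-1-j}$, where $0<b_j\le C_\nu(j+1)^{-\nu}$, and
integrate term by term. This gives $c_j=b_j/(\Gamma(\nu)(\mu+\nu-j))$. The coefficient
of $t^{\mu+\nu}$ is $-\sum c_j$, which equals $\Gamma(-\mu-\nu)/\Gamma(-\mu)$ by the
partial fraction expansion of the Beta function. The reflection formula yields
\eqref{eq:pow}. To bound $\sum|c_j|$, set aside the index nearest to $\mu+\nu$ and
apply H\"older's inequality to the rest.

For the last claim, replace the kernel on $s\ge2t$ by its Taylor polynomial in $t$ of
degree $M-1$, with error $O(t^Ms^{\nu-1-M})$. The integrals against $\psi$ of the
kernel over $[t,2t]$, and of this polynomial over $[0,2t]$, are $O(t^{M+\nu})$.
\end{proof}

Fix $\alpha\in(0,1)^r$. For $k\in\N^r\setminus\{0\}$ and $j\ge1$, put
\[
\omega(k)=1/\langle k\cdot\alpha\rangle,\qquad w(k)=\log\omega(k),\qquad
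R_j=\{k\in\N^r\setminus\{0\}:w(k)\ge2^j\}.
\]
Let $\cH$ be the set of functions $h:[0,\infty)^r\to[0,\infty)$ that are positively
homogeneous of degree one and concave, hence superadditive and nondecreasing. It is
closed under sums and pointwise infima.

\begin{Definition}\label{def:D}
Let $g=(g_j)_{j\ge1}$ be a sequence of bounded nonnegative functions supported in
$\N^r\setminus\{0\}$. Put $B_0[g]=0$, and let $B_j[g]$ be the least $h\in\cH$ with
$h\ge B_{j-1}[g]+g_j$. We call $g$ \emph{tame} if $\sup_jB_j[g](\one)<\infty$. For
$g_j=2^j\chi_{R_j}$ we write simply $B_j$. The orders satisfy the \emph{directional
Brjuno condition} if
\begin{equation}\label{eq:D}
\sup_jB_j(\one)<\infty.\tag{D}
\end{equation}
\end{Definition}

By induction and minimality, $B_j[g]$ is monotone in $g$ and, for $c_i\ge0$,
\begin{equation}\label{eq:sub}
B_J\Big[\sum_ic_ig^i\Big]\le\sum_ic_iB_J[g^i],\qquad
B_J[g](k)\le|k|\sum_{j\le J}\sup_{l\ne0}\frac{g_j(l)}{|l|}.
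\end{equation}

\begin{Remark}\label{rem:B}
Let $\ell_j=\inf\{|k|:k\in R_j\}$. Interchanging two summations shows that Brjuno's
condition $\sum_s2^{-s}\max_{0<|k|\le2^s}w(k)<\infty$ is equivalent to
$\sum_j2^j/\ell_j<\infty$. It implies \eqref{eq:D} by \eqref{eq:sub}. For $r=1$ the
two conditions agree, because then $B_J(1)=\sum_{j\le J}2^j/\ell_j$. In the other
direction, $2^j\le B_j(k)\le|k|B_j(\one)$ for $k\in R_j$. So \eqref{eq:D} implies
that, for some $\gamma\ge1$,
\begin{equation}\label{eq:lin}
w(k)\le\gamma|k|\qquad\text{for all }k\in\N^r\setminus\{0\}.
\end{equation}
\end{Remark}

\begin{Lemma}[Products of small divisors]\label{lem:delta}
Suppose that every $\omega(k)$ is finite. There is $\delta:\N^r\to[1,\infty)$ with
\[
\delta(0)=1,\qquad\delta(k+l)\ge\delta(k)\delta(l),\qquad
\delta(k+\uu_i)\ge\omega(k+\uu_i)\,\delta(k),
\]
such that $\log\delta(k)\le4|k|+4B_J(k)$ whenever $2^J\ge w(l)$ for all
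$0\ne l\le k$.
\end{Lemma}

\begin{proof}
Consider rooted forests whose vertices carry labels in $\{1,\dots,r\}$. The content of
a set of vertices is the vector that counts its labels. Let $k_v$ be the content of
the subtree rooted at $v$, and let $\delta(k)$ be the maximum of $\prod_v\omega(k_v)$
over forests of content $k$. Disjoint union and the addition of a root give the two
inequalities.

Fix such a forest. Call $v$ $j$-marked if $w(k_v)\ge2^{j+1}$, and let $n_j$ be the
number of $j$-marked vertices. Then $\sum_vw(k_v)\le4|k|+\sum_{j=1}^J2^{j+1}n_j$.
Cutting the edge above each $j$-marked vertex gives a partition $\mathcal P_j$ of the
forest, and $\mathcal P_{j-1}$ refines $\mathcal P_j$.

The $j$-marked vertices themselves form a forest under the ancestor relation. At least
half of them have at most one child in it. The part of $\mathcal P_j$ rooted at such a
vertex has content $k_v$ or $k_v-k_{v'}$, with $v,v'$ both $j$-marked. This content
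lies in $R_j$, since $2e^{-2^{j+1}}\le e^{-2^j}$. Let $s_j$ be the sum of $B_j$ over
the contents of the parts of $\mathcal P_j$. Superadditivity gives
$s_j\ge s_{j-1}+2^{j-1}n_j$ and $s_J\le B_J(k)$, which proves the bound.
\end{proof}

\section{Main Results}\label{sec:main}

We consider the Bolza problem of \cite{NT}, with initial time $0$:
\begin{equation}\label{eq:ocp}
\begin{gathered}
\mathcal J=\varphi(x(b))+\int_0^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\
{}^cD^{\nu_i}_{0+}x_i=f_i(t,x,u)\quad(i=1,\dots,n),\qquad x(0)=x_0,\qquad
u\in L^\infty,\quad u(t)\in\Omega.
\end{gathered}
\end{equation}
The numbers of states and controls are arbitrary, and we assume the following:
\begin{itemize}
\item Each $\nu_i$ is one of $\alpha_1,\dots,\alpha_r$.
\item The set $\Omega$ is closed and $\varphi$ is of class $C^1$.
\item The functions $L$ and $f$ are real analytic near $[0,b]\times O\times\Omega$,
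where $O\subset\R^n$ is an open set containing the admissible trajectories.
\end{itemize}

\begin{Definition}
Let $H=L+\lambda\cdot f$. An \emph{extremal} is an admissible pair $(x,u)$, together
with an integrable $\lambda\in C([0,b),\R^n)$, such that $u(t)$ maximizes
$H(t,x(t),\cdot,\lambda(t))$ over $\Omega$ for almost every $t$ and
\begin{equation}\label{eq:adj}
\lambda_i(t)=\frac{\partial\varphi}{\partial x_i}(x(b))\,
\frac{(b-t)^{\nu_i-1}}{\Gamma(\nu_i)}
+I^{\nu_i}_{b-}\Big[\frac{\partial H}{\partial x_i}(\cdot,x,u,\lambda)\Big](t).
\end{equation}
It is \emph{regular} if $u(t)=U(t,x(t),\lambda(t))$ for almost every small $t$, with
$U$ real analytic near $(0,x_0,\lambda(0))$. A function has a \emph{convergent
expansion} if it equals $\Xi(t,t^{\alpha_1},\dots,t^{\alpha_r})$ for almost every
small $t>0$, with $\Xi$ analytic near $0\in\R^{r+1}$.
\end{Definition}

Equation \eqref{eq:adj} is the integral form of the adjoint and transversality
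conditions of \cite{NT}. We use it only as a definition, and we verify optimality
directly where it is needed. An extremal is regular if $u$ is constant near $0$. By
the implicit function theorem, it is also regular if $\Omega$ is compact and
$H(0,x_0,\cdot,\lambda(0))$ has a unique maximizer, which is interior and
nondegenerate.

\subsection{Convergence of the Expansions}

\begin{Proposition}\label{prop:conv}
Under \eqref{eq:D}, the state, adjoint variable and control of every regular extremal
of \eqref{eq:ocp} have convergent expansions.
\end{Proposition}

\begin{proof}
By Remark~\ref{rem:B} and Lemma~\ref{lem:delta}, $\delta(k)\le\rho^{|k|}$ for some
$\rho\ge1$. Put $W(k)=\rho^{|k|}/\delta(k)\ge1$. The series $\sum c_{j,k}t^jz^k$ with
finite norm $\sum|c_{j,k}|W(k)$ form a Banach algebra $\mathcal A$. The substitution
$z_i=t^{\alpha_i}$ is a homomorphism of norm one into $C[0,1]$. Formulas
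\eqref{eq:pow} define, term by term, operators on $\mathcal A$ that correspond to
$I^{\alpha_i}_{0+}$ and $I^{\alpha_i}_{1-}$. They are bounded, because the image of
$t^jz^k$ has norm at most
\[
C\omega(k+\uu_i)\big(W(k+\uu_i)+1\big)\le2C\rho\,W(k).
\]

Let $y=(x,\lambda)$. By regularity, the integrands $f_i$ and $\partial H/\partial x_i$
are, for small $t$, analytic functions $\Phi_i(t,y(t))$. For small $\varepsilon$, the
function $Y(t)=y(\varepsilon t)$ therefore satisfies
\begin{equation}\label{eq:loc}
Y_i=g_i+\varepsilon^{\nu}I_i\big[\Phi_i(\varepsilon t,Y)\big]\quad\text{on }[0,1].
\end{equation}
Here $\nu$ is the order of the component and $I_i$ is $I^\nu_{0+}$ or $I^\nu_{1-}$.
For a state, $g_i=y_i(0)$. For an adjoint component,
\[
g_i(t)=c\,(b-\varepsilon t)^{\nu-1}
+\frac1{\Gamma(\nu)}\int_\varepsilon^b(s-\varepsilon t)^{\nu-1}\psi(s)\,ds,
\]
with $c$ constant and $\psi$ integrable and bounded near $0$. The kernel has positive
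Taylor coefficients in $t$, so
\[
\|g_i-g_i(0)\|_{\mathcal A}\le O(\varepsilon)+\frac1{\Gamma(\nu)}\int_\varepsilon^b
\big((s-\varepsilon)^{\nu-1}-s^{\nu-1}\big)|\psi(s)|\,ds=O(\varepsilon^\nu).
\]
Also $g_i(0)\to y_i(0)$ as $\varepsilon\to0$.

Fix a small ball about $y(0)$ in $\mathcal A^{2n}$, and the ball of the same radius in
$C[0,1]^{2n}$. On each, the Taylor series of $\Phi$ defines a bounded Lipschitz map,
uniformly for small $\varepsilon$. The right side of \eqref{eq:loc} is then a
contraction of both balls, and $Y$ lies in the second. Hence $Y$ is the image of the
fixed point in $\mathcal A^{2n}$. This proves the claim for $x$ and $\lambda$, and so
for $u=U(t,x,\lambda)$.
\end{proof}

\subsection{Selection of Widely Spaced Resonances}

In the rest of Section~\ref{sec:main}, the numbers $1,\alpha_1,\dots,\alpha_r$ are
linearly independent over $\mathbb{Q}$. The constants $c,C>0$ and the terms $o(\cdot)$
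depend only on $\alpha$. We put $\uu=\uu_1$ and
$\cK=\{k\in\N^r\setminus\{0\}:k\cdot\uu\ge|k|/r\}$, and we denote by $\exp^{(5)}$ the
fifth iterate of $\exp$.

\begin{Lemma}[Sparse resonances]\label{lem:sparse}
Suppose that \eqref{eq:lin} holds and \eqref{eq:D} fails. Then, for large $N$,
\begin{equation}\label{eq:dl}
\delta(k)\le(\log N)^{C|k|}\qquad\text{if }|k|\le N^2.
\end{equation}
After renumbering the orders, there are numbers $N_n$, with $N_1$ as large as we wish
and $N_{n+1}\ge\exp^{(5)}(N_n)$, and nonempty sets
\[
S_n\subset\{k\in\cK:\ w(k)\ge N_n,\ |k|\le N_n\log\log N_n\},
\]
such that the sequence $(N_n\chi_{S_n})$ is not tame.
\end{Lemma}

\begin{proof}
Let $g_j=2^j\chi_{R_j\setminus R_{j+1}}$. Since
$2^j\chi_{R_j}=\sum_{i\ge0}2^{-i}g_{j+i}$, \eqref{eq:sub} gives
\begin{equation}\label{eq:shift}
B_J\le\sum_{i\ge0}2^{-i}B_{J+i}[g].
\end{equation}
Thus $g$ is not tame. Call $j$ \emph{essential} if $R_j\setminus R_{j+1}$ contains some
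$k$ with $|k|\le j^22^j$. The number $\sup_l g_j(l)/|l|$ is at most $\gamma$ for
essential $j$, and at most $j^{-2}$ otherwise.

We claim that, for large $j$, the interval $[j,2^{j/2}]$ contains at most $2r$
essential indices. Otherwise it contains essential $i_0<\dots<i_r$ with gaps at least
$2$. Let $k_0,\dots,k_r$ be the corresponding vectors, of length at most
$Q=4^{2^{j/2}}$. By Cramer's rule they satisfy a nontrivial integer relation
$\sum p_sk_s=0$ with $|p_s|\le r!\,Q^r$. Let $\epsilon_s$ be $k_s\cdot\alpha$ minus
the nearest integer, so that $e^{-2^{i_s+1}}<|\epsilon_s|\le e^{-2^{i_s}}$. The sum
$\sum p_s\epsilon_s$ is an integer of modulus less than one, hence zero. The first $s$
with $p_s\ne0$ then gives $e^{-2^{i_s+1}}\le r\,r!\,Q^re^{-2^{i_s+2}}$, which is false
for large $j$.

In particular, there are $O(\log J)$ essential indices up to $J$. By \eqref{eq:sub}
and \eqref{eq:shift}, $B_J(k)\le C|k|\log J$. Lemma~\ref{lem:delta} with
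$J=\lceil\log_2(\gamma N^2)\rceil$ gives \eqref{eq:dl}.

Since $g$ is not tame, there are infinitely many essential indices $j_1<j_2<\cdots$.
The numbers $M_p=2^{j_p}$ satisfy $M_{p+2r}\ge2^{\sqrt{M_p}}$, and so
$M_{p+4r}\ge e^{M_p}$, for large $p$. Remove from $g$ the inessential terms, finitely
many initial terms, and the values of $g_{j_p}$ at $|k|>M_p\log\log M_p$. The removed
part is tame by \eqref{eq:sub}. Split the rest into finitely many sequences, according
to $p$ modulo $20r$ and to the position of a largest coordinate of $k$. By
\eqref{eq:sub}, one of them is not tame. Deleting its zero terms completes the proof.
\end{proof}

\subsection{Division by Blocks of Monomials}

Let $G=\sum G_{l,\beta}z^lX^\beta$ be a real polynomial in $z=(z_1,\dots,z_r)$ and
possibly further variables $X$. For $h\in\cH$ put
\[
\|G\|_h=\sum|G_{l,\beta}|\,e^{-h(l)},\qquad\|G\|=\sum|G_{l,\beta}|.
\]
These norms are submultiplicative and decrease as $h$ increases. For a vector of
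polynomials we take the maximum over the components.

A \emph{block} $\cB$ is a list of exponents $k_s\in\N^r\setminus\{0\}$ and heights
$a_s\ge1$, for $s=1,\dots,\sigma$. To it we attach
\begin{gather*}
m_s=e^{a_s}z^{k_s},\qquad
y_\cB=\Big(\sum_{s=1}^\sigma s^{i-1}m_s\Big)_{i=1,\dots,r},\qquad
K_\cB=2e^{r+1}(\sigma+1)^{r^2},\\
h_\cB(l)=\max\Big\{\sum c_sa_s:\ c_s\ge0,\ \sum c_sk_s\le l\Big\}.
\end{gather*}
Then $h_\cB\in\cH$. The maximum is attained at a vertex of the constraint set, hence
with at most $r$ nonzero $c_s$. The block is \emph{separated} if, for every set
$\Sigma$ of $r+1$ indices,
\begin{equation}\label{eq:sep}
h_\cB\Big(\sum_{s\in\Sigma}k_s\Big)\ge\sum_{s\in\Sigma}a_s+2\log K_\cB.
\end{equation}

\begin{Lemma}[Separation]\label{lem:sep}
Let the exponents be given, together with intervals in $[1,\infty)$ of length at least
$K_\cB^3$, one for each $s$. The heights can be chosen in these intervals so that
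$\cB$ is separated.
\end{Lemma}

\begin{proof}
For each $\Sigma$, fix a relation $\sum_\Sigma p_sk_s=0$ with $\max|p_s|=1$. Taking
$c_s=1\pm p_s$ shows that \eqref{eq:sep} holds if
$|\sum_\Sigma p_sa_s|\ge2\log K_\cB$. Choose the heights independently and uniformly.
This inequality fails for some $\Sigma$ with probability at most
$4\sigma^{r+1}K_\cB^{-3}\log K_\cB<1$.
\end{proof}

The next lemma shows that a polynomial which is small for $\|\cdot\|_{h_\cB}$ can be
written with small coefficients in terms of $z$ and a perturbed multiple of $y_\cB$.
Only $r$ polynomials are needed, however long the block is.

\begin{Lemma}[Division]\label{lem:div}
Let $\cB$ be the union of one or two separated blocks $\cB_\iota$. Let $h=h_\cB$, let
$a$ be the largest height, and put $\Lambda=2e^{r(r+1)a}$. Let $\theta\in[1/2,1]$
satisfy $(1-\theta)a\le1$. Let $\xi$ consist of the polynomial vectors
\[
\xi_\iota=A_\iota y_{\cB_\iota}+v_\iota,\qquad
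A_\iota\ge K_{\cB_\iota}\big(1+\|v_\iota\|_{\theta h}\big),
\]
and let $\Delta$ bound all $|k_s|$ and $\deg v_\iota$. Let $p(z)$ be a polynomial.
\begin{itemize}
\item[(a)] For every $q\in\N$ there are polynomials $G,G'$ of degree at most
$\deg p+q(r+1)\Delta$ with
\[
p=(G+G')(z,\xi(z)),\qquad\|G\|\le\Lambda\|p\|_h,\qquad
\|G'\|_{\theta h}\le2^{-q}\|p\|_{\theta h}.
\]
\item[(b)] If all $|k_s|$ equal $\Delta$, then $p=G(z,\xi(z))$ for a polynomial $G$
with $\deg G\le\deg p$ and $\|G\|\le\Lambda\|p\|_h$.
\end{itemize}
\end{Lemma}

\begin{proof}
Consider one block, and let $y_i$ be the components of its vector $y$. There is an
identity
\begin{equation}\label{eq:id}
m_s^{r+1}=\sum_{i=1}^ry_i\,P_i(m)+\sum_{|\Sigma|=r+1}b_\Sigma m_\Sigma,\qquad
m_\Sigma=\prod_{j\in\Sigma}m_j,
\end{equation}
in which the $P_i$ are forms of degree $r$, and the moduli of all coefficients sum to
at most $(\sigma+1)^{r^2}$. To see this, regard the $m_j$ as indeterminates. A
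monomial of degree $r+1$ whose support $\Sigma$ has at most $r$ elements has a
repeated factor $m_j$. Let $\pi(t)=\sum_i\pi_it^{i-1}$ be the Lagrange polynomial
equal to $1$ at $j$ and to $0$ on the rest of $\Sigma$. Replace one factor by
\[
m_j=\sum_i\pi_iy_i-\sum_{j'\notin\Sigma}\pi(j')m_{j'}.
\]
The moduli of these coefficients sum to at most $(\sigma+1)^r$. Each new term either
contains some $y_i$ or has larger support. So \eqref{eq:id} is reached in at most $r$
rounds.

Now let $l\in\N^r$ satisfy $h(l)>r(r+1)a$. In the maximum defining $h(l)$, some $c_s$
is at least $r+1$. Hence $l'=l-(r+1)k_s\in\N^r$ and $h(l')\ge h(l)-(r+1)a_s$. Using
\eqref{eq:id} in the block containing $s$, we get $z^l=G_l(z,\xi(z))$, where
\[
G_l=e^{-(r+1)a_s}z^{l'}\Big(\frac1{A_\iota}\sum_i(X_{\iota,i}-v_{\iota,i})P_i(m)
+\sum_\Sigma b_\Sigma m_\Sigma\Big).
\]
Let $\vartheta\in\{\theta,1\}$. In the norm $\|\cdot\|_{\vartheta h}$, each $m_j$ is
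bounded by $e$. Each $m_\Sigma$ is bounded by $e^{r+1}/K_{\cB_\iota}$, by
\eqref{eq:sep}. Each $(X_{\iota,i}-v_{\iota,i})/A_\iota$ is bounded by
$1/K_{\cB_\iota}$. It follows that
\[
\|G_l\|_{\vartheta h}\le\tfrac12\|z^l\|_{\vartheta h},\qquad
\deg G_l\le|l'|+(r+1)\Delta.
\]

Starting from $p$, repeat the following operation $q$ times. Move the terms
$z^lX^\beta$ with $h(l)\le r(r+1)a$ to $G$, and replace $z^l$ by $G_l$ in the other
terms. Both norms of what remains are at least halved each time, which proves (a).
In case (b) the degree never increases, so we may let $q\to\infty$ in a
finite-dimensional space.
\end{proof}

\subsection{Construction of a Divergent Solution}

On formal series in $z$, define the linear operator
\[
Tz^l=\tau(l)z^{l+2\uu},\qquad
\tau(l)=\frac{\sin(\pi\,l\cdot\alpha)}{\sin(\pi(l+\uu)\cdot\alpha)}\,
\frac{\Gamma(1+l\cdot\alpha)}{\Gamma(1+l\cdot\alpha+2\alpha_1)}.
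\]
It comes from applying $I^{\alpha_1}_{0+}I^{\alpha_1}_{1-}$ to $t^{l\cdot\alpha}$ and
omitting the power series in \eqref{eq:pow}. For $l\ne0$,
\begin{equation}\label{eq:tau}
c\,|l|^{-2\alpha_1}\frac{\omega(l+\uu)}{\omega(l)}\le|\tau(l)|\le
C|l|^{-2\alpha_1}\omega(l+\uu),
\end{equation}
and we put $T^{-1}z^{l+2\uu}=z^l/\tau(l)$. Since $T$ raises degrees, an equation
$\xi=TF(z,\xi)$ has exactly one formal solution.

We use $\xi=(\xi^0,\xi^1,\xi^2)$, with three groups of $r$ components. Resonant
monomials enter the group $\xi^0$. The other two groups take turns in storing what
has been gained.

\begin{Definition}
A \emph{stage of size $d$} is a triple $(\xi,F,\cB)$ with these properties:
\begin{itemize}
\item The vectors $\xi(z)$ and $F(z,X)$ are real polynomials with $3r$ components, and
$\xi=TF(z,\xi)$.
\item The block $\cB$ is separated, and its exponents lie in $\cK$ and have a common
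length $\Delta$.
\item For some $\iota\in\{1,2\}$, $\xi^\iota=Ay_\cB+v$ with $\deg v<\Delta$ and
$A\ge K_\cB(2+\|v\|)$.
\item The numbers $\deg\xi$, $\deg F$, $\|\xi\|$, $\|F\|$, $\Delta$, $\sigma$ and
$a_s$ are at most $d$.
\end{itemize}
We count $\xi=0$, $F=0$ and the empty block, for which $h_\cB=0$, as a stage of
size~$2$.
\end{Definition}

\begin{Lemma}[Inductive step]\label{lem:step}
Assume \eqref{eq:lin} and \eqref{eq:dl}. Let $(\xi,F,\cB)$ be a stage of size $d$.
Let $N$ be large enough, depending only on $\alpha$, and let $\log\log N\ge d$. Let
$S\subset\cK$ be a nonempty set on which $w(k)\ge N$ and $|k|\le N\log\log N$. Then
there is a stage $(\xi',F',\cB')$ of size $\exp(e^{3N})$ such that $\xi'-\xi$ has no
terms of degree at most $d$, and
\begin{equation}\label{eq:gain}
\|F'-F\|\le\frac1N,\qquad
h_{\cB'}\ge e^{-4/\log N}\Big(h_\cB+\frac N4\chi_S\Big).
\end{equation}
\end{Lemma}

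\begin{proof}
By symmetry we may take $\iota=1$. Put $h=h_\cB$, so that $h(k)\le d|k|$, and put
$\theta=1-2N^{-2}$. By \eqref{eq:lin}, $|k|\ge N/\gamma$ on $S$. We shall twice use
the following consequence of monotonicity and homogeneity. If $h^*\in\cH$ satisfies
$h^*\le D|\cdot|$, then
\begin{equation}\label{eq:lip}
h^*(k-i\uu)\ge h^*(k)-irD\qquad\text{for }k\in\cK,\ k\ge i\uu.
\end{equation}

\emph{Step 1: the resonant monomials.}
Sort the $k\in S$ by the values $\lfloor\log N\cdot\log(k\cdot\uu_i)\rfloor$, where a
zero coordinate counts as a separate value. Choose one vector from each class. This
gives $k_1,\dots,k_\sigma$ with $\sigma\le(\log N)^{3r}$. Within a class,
corresponding coordinates differ by a factor at most $e^{1/\log N}$.

By Lemma~\ref{lem:sep} there is a separated block $\cC$ with exponents $k_s+\uu$ and
heights
\[
h(k_s)+N/4\le a_s\le h(k_s)+N/2\le2N(\log\log N)^2.
\]
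Let $m_s$ be its monomials, and put
\[
\tilde h=h_{\cB\cup\cC},\qquad A_0=K_\cC(d+2)\le(\log N)^C,\qquad Y=(A_0y_\cC,0,0).
\]
We have $\tilde h\ge h$, $\tilde h(k_s+\uu)\ge a_s$ and
$k_s\ge e^{-1/\log N}(k_s+\uu)$. Comparing each $k\in S$ with its representative gives
\begin{equation}\label{eq:tilde}
\tilde h\ge e^{-3/\log N}\big(h+\tfrac N4\chi_S\big).
\end{equation}

\emph{Step 2: a source for $Y$ that is insensitive to perturbations.}
Since $\omega(k_s)\ge e^N$, we have $\omega(k_s-\uu)\le2\omega(\uu)$. So
\eqref{eq:tau} gives $|\tau(k_s-\uu)|\ge N^{-3}e^N$. With \eqref{eq:lip}, this yields
$\|T^{-1}Y\|_h\le e^{-N/3}$. Lemma~\ref{lem:div}(b), applied to $\cB$ and to each
component, gives
\[
T^{-1}Y=G_0(z,\xi^1),\qquad\|G_0\|\le e^{-N/4},\qquad
\deg G_0\le D_0:=\lfloor N\log\log N\rfloor.
\]
(If $\cB$ is empty, take $G_0=T^{-1}Y$.) Expand in a scalar variable $s$,
\[
G_0\big(z,X^1+s(\xi^1(z)-X^1)\big)=\sum_iP_i(z,X^1)s^i,
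\]
and put $G_1=\sum_{i<M}P_i$, where $M=\lceil N/\sqrt{\log N}\,\rceil$. Since
$\|P_i\|\le\|G_0\|\binom{D_0}i(d+1)^i$,
\begin{equation}\label{eq:G1}
\|G_1\|\le e^{-N/4}\big(eD_0(d+1)/M\big)^M\le e^{-N/5}.
\end{equation}
Let $\eta^1$ be any polynomial vector with $\|\eta^1\|_{\tilde h}\le N^{-\alpha_1}$.
Then $\|P_i(z,\xi^1+\eta^1)\|_{\tilde h}\le\binom{D_0}i(d+1)^{D_0}N^{-\alpha_1i}$. As
$\sum_iP_i=T^{-1}Y$, we obtain
\begin{equation}\label{eq:flat}
\|T^{-1}Y-G_1(z,\xi^1+\eta^1)\|_{\tilde h}\le(2d+2)^{D_0}N^{-\alpha_1M}
\le e^{-cN\sqrt{\log N}}.
\end{equation}

\emph{Step 3: the response of $F$ to $Y$.}
In this step we treat the $m_s$ as indeterminates, independent of $z$. For a monomial
$z^lm^j$ put $\kappa=l+|j|\uu$, so that $|\kappa|$ is its total degree. Give it the
weight
\[
\|z^lm^j\|_*=\rho^{|\kappa|}/\delta(\kappa),\qquad\rho=\exp\sqrt{\log N}.
\]
The weighted $\ell^1$ norm $\|\cdot\|_*$ is submultiplicative, by
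Lemma~\ref{lem:delta}. When the $m_s$ are given their values, $z^lm^j$ becomes a
multiple of $z^{l'}$, where $l'=\kappa+\sum j_sk_s$. Hence $T$ lifts to the operator
$z^lm^j\mapsto\tau(l')z^{l+2\uu}m^j$.

Let $\Pi$ discard the monomials of total degree greater than
$D_1=\lfloor N/(4\gamma)\rfloor$. Suppose that $j\ne0$ and $|\kappa|\le D_1$. Then
$|l'|\ge N/\gamma$. Moreover $\langle(\kappa+\uu)\cdot\alpha\rangle\ge e^{-N/2}$ by
\eqref{eq:lin}, whereas $\langle\sum j_sk_s\cdot\alpha\rangle\le Ne^{-N}$. Therefore
\[
\omega(l'+\uu)\le2\omega(\kappa+\uu)\le2\delta(\kappa+2\uu)/\delta(\kappa).
\]
By \eqref{eq:tau}, $T\Pi$ has norm at most $C\rho^2N^{-2\alpha_1}$ on the ideal
generated by the $m_s$.

Let $\eta$ range over the vectors with components in this ideal, of degree at most
$D_1+2$, with $\|\eta\|_*\le1$. Put
\[
\Psi(\eta)=F(z,\xi+Y+\eta)-F(z,\xi).
\]
Its components lie in the ideal and have degree at most $N^2$. We have
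$\|\xi\|_*\le d\rho^d$ and $\|Y\|_*\le\rho^2$. So the norm and the Lipschitz constant
of $\Psi$ are at most $\rho^{Cd^2}=N^{o(1)}$. By contraction, there is
$\eta=T\Pi\Psi(\eta)$ with $\|\eta\|_*\le N^{-\alpha_1}$. Put
$E_0=\Psi(\eta)-\Pi\Psi(\eta)$.

Now give the $m_s$ their values. Since $\|m_s\|_{\theta\tilde h}\le e$, estimate
\eqref{eq:dl} shows that
\[
\|z^lm^j\|_{\theta\tilde h}\le e^{|\kappa|}\le\rho^{-|\kappa|/2}\|z^lm^j\|_*
\qquad\text{for }|\kappa|\le N^2.
\]
Hence, as polynomials in $z$,
\begin{equation}\label{eq:eta}
\eta=T\big(\Psi(\eta)-E_0\big),\qquad
\|\eta\|_{\theta\tilde h}\le N^{-\alpha_1},\qquad
\|E_0\|_{\tilde h}\le N\rho^{-D_1/2}\le e^{-cN\sqrt{\log N}}.
\end{equation}
We also have $\deg\eta\le N^3$ and $\|\eta\|\le e^{N^3}$.

\emph{Step 4: the new block.}
List $\cB\cup\cC$ as pairs $(l_s,b_s)$ of exponents and heights, with
$s\le\sigma'\le(\log N)^{4r}$. Put
\[
Q=\prod_s|l_s|=e^{o(N)},\qquad\bar l_s=Ql_s/|l_s|,\qquad\bar b_s=Qb_s/|l_s|\ge1.
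\]
There is an integer $q\in[e^N,e^N+\sigma'+1]$ such that
\begin{equation}\label{eq:q}
\omega(q\bar l_s-2\uu)\le2e^{\gamma(\sigma'+1)Q}\qquad\text{for all }s.
\end{equation}
Indeed, each $s$ excludes at most one value of $q$: if it excluded $q<q'$, the vector
$(q'-q)\bar l_s$ would violate \eqref{eq:lin}.

By Lemma~\ref{lem:sep}, choose a separated block $\cB'$ with exponents $q\bar l_s$ and
heights in $[\theta q\bar b_s,(1-N^{-2})q\bar b_s]$. Its exponents lie in $\cK$ and
have length $qQ$. We have $h_{\cB'}\ge\theta\tilde h$, so \eqref{eq:tilde} gives the
second inequality of \eqref{eq:gain}. Put
\[
A'=K_{\cB'}\big(2+\|\xi^2+\eta^2\|\big),\qquad Z=(0,0,A'y_{\cB'}),\qquad
\xi'=\xi+Y+\eta+Z.
\]
The last group of $\xi'$ has the form required of a stage. All terms of $\xi'-\xi$
have degree at least $N/\gamma>d$.

Each monomial of $\cB'$ has norm at most $\exp(-qN^{-2})$ for $\|\cdot\|_{\tilde h}$.
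Using \eqref{eq:tau}, \eqref{eq:q}, and \eqref{eq:lip} with $D=N^2$, we get
\begin{equation}\label{eq:Z}
\|Z\|_{\tilde h}+\|T^{-1}Z\|_{\tilde h}\le\exp\big(-e^NN^{-2}+e^{o(N)}\big)\le e^{-N^2}.
\end{equation}

\emph{Step 5: exact removal of the error.}
By \eqref{eq:eta}, $\xi'=T\big(F(z,\xi')+G_1(z,\xi^1+\eta^1)+E\big)$, where
\[
E=\big(T^{-1}Y-G_1(z,\xi^1+\eta^1)\big)-E_0+T^{-1}Z
+\big(F(z,\xi'-Z)-F(z,\xi')\big).
\]
The arguments of $F$ are bounded by $(\log N)^C$ for $\|\cdot\|_{\tilde h}$, so the
last bracket has norm at most $N\|Z\|_{\tilde h}$. By \eqref{eq:flat}, \eqref{eq:eta}
and \eqref{eq:Z},
\[
\|E\|_{\tilde h}\le e^{-cN\sqrt{\log N}}.
\]
We also need some crude bounds. The heights of $\cB'$ and $\deg\xi'$ are at most
$e^{2N}$. Hence $\|\xi'\|\le\exp(e^{3N})$, $\deg E\le e^{3N}$ and
$\|E\|\le\exp(e^{4N})$.

The first two groups of $\xi'$ are $A_0y_\cC+(\xi^0+\eta^0)$ and $Ay_\cB+(v+\eta^1)$.
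By \eqref{eq:eta}, they satisfy the hypotheses of Lemma~\ref{lem:div} for the union of
$\cC$ and $\cB$, with our $\theta$ and with $\Delta=N^3$. Part (a), with
$\lceil e^{5N}\rceil$ iterations, gives $E=(G_2+G')(z,\xi')$. The degrees are at most
$e^{6N}$, and
\[
\|G_2\|\le e^{CN(\log\log N)^2}\|E\|_{\tilde h}\le e^{-N},\qquad
\|G'\|_{h_{\cB'}}\le\|G'\|_{\theta\tilde h}\le2^{-e^{5N}}\exp(e^{4N}).
\]
Regard $G'$ as a polynomial in $X$ whose coefficients are polynomials in $z$. Apply
part (b), for $\cB'$ and the last group of $\xi'$, to each coefficient. Here
$\Lambda\le\exp(e^{3N})$. We obtain $G_3$ with $G_3(z,\xi')=G'(z,\xi')$,
$\deg G_3\le e^{6N}$ and $\|G_3\|\le e^{-N}$.

Finally, put $F'=F+G_1+G_2+G_3$. Then $\xi'=TF'(z,\xi')$, and $\|F'-F\|\le1/N$ by
\eqref{eq:G1}. The new stage has size $\exp(e^{3N})$.
\end{proof}

\begin{Proposition}\label{prop:div}
Suppose that \eqref{eq:D} fails. After renumbering the orders, there is a map $F$,
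analytic near $0\in\R^r\times\R^{3r}$ with values in $\R^{3r}$, for which the formal
solution of $\xi=TF(z,\xi)$ diverges.
\end{Proposition}

\begin{proof}
Suppose first that \eqref{eq:lin} fails for every $\gamma$. After renumbering,
$w(k)/|k|\to\infty$ along a sequence of vectors $k\ge\uu$. Along it,
$\omega(k-\uu)$ stays bounded, so $|\tau(k-\uu)|^{1/|k|}\to\infty$ by \eqref{eq:tau}.
It suffices to take every component of $F$ equal to $\prod_i(1-z_i)^{-1}$.

Otherwise, take $N_n$ and $S_n$ from Lemma~\ref{lem:sparse}. Starting from the zero
stage, Lemma~\ref{lem:step} gives stages $(\xi_n,F_n,\cB_n)$. It applies each time,
because $\log\log N_{n+1}\ge\exp(e^{3N_n})$. The $F_n$ converge for $\|\cdot\|$ to a
series $F$, which is analytic in the unit polydisc. The $\xi_n$ converge formally to a
series $\xi$ that contains every term of every $\xi_n$. Passing to the limit in each
coefficient gives $\xi=TF(z,\xi)$.

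Let $g=(N_n\chi_{S_n})$. By \eqref{eq:gain} and the minimality in
Definition~\ref{def:D}, induction gives
\[
h_{\cB_n}\ge\frac14\exp\Big(-\sum_{i\le n}\frac4{\log N_i}\Big)B_n[g].
\]
Thus $h_{\cB_n}(\one)\to\infty$. It follows that the ratios $a_s/|k_s|$ in the blocks
$\cB_n$ are unbounded. By the definition of a stage, some component of $\xi$ has
coefficient at least $e^{a_s}$ at $z^{k_s}$. Hence $\xi$ diverges.
\end{proof}

\subsection{The Convergence Criterion for Problem \eqref{eq:ocp}}

It remains to turn the divergent formal solution into an optimal trajectory.

\begin{Theorem}[Convergence criterion for \eqref{eq:ocp}]\label{thm}
Let $\alpha\in(0,1)^r$, with $1,\alpha_1,\dots,\alpha_r$ linearly independent over
$\mathbb{Q}$.
\begin{itemize}
\item If \eqref{eq:D} holds, every regular extremal of every problem \eqref{eq:ocp}
has a convergent expansion.
\item If \eqref{eq:D} fails, there is a problem \eqref{eq:ocp} with $7r$ states,
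affine dynamics, $\Omega$ a ball, $\varphi=0$ and $\mathcal J$ strictly concave in
$u$, with the following property. It has a unique optimal pair, this pair belongs to a
regular extremal, and the optimal state has no convergent expansion.
\end{itemize}
\end{Theorem}

\begin{proof}
The first assertion is Proposition~\ref{prop:conv}. For the second, take $F$ from
Proposition~\ref{prop:div}. We first replace it by a real gradient. For
$X=(X',X'')\in\mathbb C^{3r}\times\mathbb C^{3r}$, write
\[
\tfrac12(X'-\mathrm iX'')\cdot F(z,X'+\mathrm iX'')=V_0(z,X)+\mathrm iV_1(z,X),
\]
where the product is bilinear and $V_0,V_1$ have real Taylor coefficients. Let
$\sum_kX_k(s)z^k$ be the formal solution of $X=T\,\nabla_X(V_0+sV_1)(z,X)$. By
induction, $X_k(s)$ is a polynomial in $s$ of degree at most $|k|$. For $s=\mathrm i$,
the series $X'+\mathrm iX''$ solves $\xi=TF(z,\xi)$, so it diverges.

Suppose that the solution converged for every $s\in[0,1]$. By Baire's theorem there
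would be $M$ and an interval on which $|X_k(s)|\le M^{|k|}$ for all $k$. Bernstein's
inequality for the growth of a polynomial off an interval would give
$|X_k(\mathrm i)|\le(M')^{|k|}$ for some $M'$, a contradiction. Hence there is a real
analytic $V$ for which the formal solution of
\begin{equation}\label{eq:V}
X=T\,\nabla_XV(z,X)
\end{equation}
diverges.

For $b>0$ and $p\in\R^{6r}$, consider the problem
\begin{gather*}
\mathcal J=\int_0^b\Big(V(z,X)-\tfrac12|u|^2-p\cdot u\Big)dt\longrightarrow\max,
\qquad|u|\le1,\\
{}^cD^{\alpha_i}_{0+}z_i=\Gamma(1+\alpha_i),\qquad{}^cD^{\alpha_1}_{0+}X=u,\qquad
z(0)=0,\quad X(0)=0,
\end{gather*}
where $|u|$ is the Euclidean norm. Here $z_i=t^{\alpha_i}$. The operators
$I^{\alpha_1}_{0+}$ and $I^{\alpha_1}_{b-}$ are mutually adjoint on $L^2$. Their norms
on $L^2$ and on $L^\infty$ are at most $b^{\alpha_1}/\Gamma(1+\alpha_1)$. So, for small
$b$ and every $p$, all trajectories stay in a small ball where $V$ is analytic, and
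$\mathcal J$ is strictly concave. For small $b$, the contraction principle also gives
a continuous $u$, with $|u|<1$, such that
\begin{equation}\label{eq:u}
u=\lambda-\lambda(0),\qquad\lambda=I^{\alpha_1}_{b-}\nabla_XV(z,X),\qquad
X=I^{\alpha_1}_{0+}u.
\end{equation}
Choose $p=\lambda(0)$. The gradient $\lambda-u-p$ of $\mathcal J$ then vanishes, so
$u$ is the unique optimal control. The function $\lambda$ is the adjoint variable of
$X$, those of $z$ are defined by \eqref{eq:adj}, and $u=\lambda-p$ maximizes $H$. We
thus have a regular extremal.

Suppose that $X(t)=\Xi(t,t^{\alpha_1},\dots,t^{\alpha_r})$ with $\Xi$ analytic near
$0$. Apply Lemma~\ref{lem:pow}, rescaled to $[0,b]$, to the partial sums and
remainders of the series $\nabla_XV(z,\Xi)$. This shows that \eqref{eq:u} may be
evaluated term by term as an asymptotic expansion in the powers $t^{j+k\cdot\alpha}$.
These exponents are distinct, and only finitely many lie below any bound, so we may
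compare coefficients.

Consider those with $j=0$. The power series in \eqref{eq:pow} can affect them only
through the constant term of $u$, which is $u(0)=0$. Hence $\Xi(0,z)$ is a convergent
solution of \eqref{eq:V}. This contradiction ends the proof.
\end{proof}

Diophantine vectors satisfy Brjuno's condition, so the first case of
Theorem~\ref{thm} occurs for almost every $\alpha$. The second occurs on a residual
set, because \eqref{eq:lin} fails on a dense $G_\delta$.

\section{An Illustrative Example}\label{sec:ex}

Let $\alpha_1=(\sqrt5-1)/2$. Then $\langle p\alpha_1\rangle\ge1/(3|p|)$ for all
integers $p\ne0$, and $\langle\phi\alpha_1\rangle\asymp1/\phi$ for Fibonacci numbers
$\phi$. Take a large integer $q_1$, and put $q_{n+1}=q_n+\phi_n$, where $\phi_n$ is a
Fibonacci number in $[e^{q_n},2e^{q_n}]$. Let $\alpha_2$ be the limit of
$-q_n\alpha_1$ modulo one. Then
\[
\langle q_n\alpha_1+\alpha_2\rangle\asymp e^{-q_n}.
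\]
We compare the two pairs
\[
\alpha=(\alpha_1,\alpha_2),\qquad\alpha'=(\alpha_1-\alpha_2\bmod1,\ \alpha_2),
\]
which generate the same subgroup of $\R/\Z$.

Let $(p_1,p_2)\in\Z^2\setminus\{0\}$ and $M=|p_1|+|p_2|$. Let $n$ be least with
$M\le e^{q_n/3}$, so that $q_n\le CM^3$. Write
$p_1\alpha_1+p_2\alpha_2=(p_1-p_2q_n)\alpha_1+p_2(q_n\alpha_1+\alpha_2)$. Since
$Me^{-q_n}$ is much smaller than $1/(Mq_n)$, we get
\begin{equation}\label{eq:ex}
\langle p_1\alpha_1+p_2\alpha_2\rangle\ge
\begin{cases}cM^{-4}&\text{if }p_1\ne p_2q_n,\\
ce^{-q_n}&\text{if }p_1=p_2q_n.\end{cases}
\end{equation}
In particular, both pairs satisfy the independence hypothesis of Theorem~\ref{thm}.

Choose $j_n$ with $q_n/4\le2^{j_n}\le q_n/2$. The set $R_{j_n}$ contains $(q_n,1)$ in
the case of $\alpha$, and $(q_n,q_n+1)$ in the case of $\alpha'$. By
Remark~\ref{rem:B}, both pairs violate Brjuno's condition. The terms $2^j/\ell_j$ do
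not even tend to zero.

\emph{The pair $\alpha$ satisfies \eqref{eq:D}.} The vectors of $R_j$ that fall under
the first case of \eqref{eq:ex} have length at least $ce^{2^j/4}$. They give a tame
sequence, by \eqref{eq:sub}. Let $g_j$ be $2^j$ times the indicator function of the
remaining vectors of $R_j$. These are multiples $p(q_n,1)$ with $2^j\le2q_n$. Since
$g_j(k)\le2^jk_2$, we have $B_{j-1}[g](k)\le2^jk_2$. At such a multiple $k$,
\[
B_{j-1}[g](k)+g_j(k)\le2^{j+1}p\le4q_np=4k_1.
\]
By induction, $B_j[g](k)\le4k_1$ for all $j$ and $k$, so $g$ is tame. Thus every
regular extremal with orders $\alpha_1,\alpha_2$ has a convergent expansion.

\emph{The pair $\alpha'$ does not.} We have $q_n\one\le(q_n,q_n+1)\le(q_n+1)\one$,
and hence
\[
B_{j_n}(\one)\ge\frac{q_n}{q_n+1}\Big(B_{j_n-1}(\one)+\frac14\Big).
\]
Since $\prod_nq_n/(q_n+1)>0$, it follows that $B_j(\one)\to\infty$.
Theorem~\ref{thm} gives a strictly concave problem with $14$ states whose optimal
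trajectory has no convergent expansion. By \eqref{eq:ex}, every number
$k\cdot\alpha'$ with $k\ne0$ is Diophantine. So the divergence cannot be traced to one
order, or to one fixed combination of the orders.

\section{Conclusions}\label{sec:concl}

For orders that are rationally independent together with $1$, we have determined when
the regular Pontryagin extremals of all analytic problems are convergent fractional
power series at the initial time (Theorem~\ref{thm}). Under the directional Brjuno
condition, which holds for almost all orders, these series can take the place of the
Taylor series of classical optimal control. Otherwise they can diverge even for a
strictly concave problem. The example shows that, with two orders, Brjuno's condition
is not necessary and the answer is not determined by the group that the orders
generate modulo one.

Several questions remain. Our counterexamples have $7r$ states and an analytic running
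cost, and we do not know the least number of states or whether a polynomial cost
suffices. Proposition~\ref{prop:conv} needs no independence hypothesis, but we have
proved necessity only under it. Finally, a terminal cost can make the adjoint variable
unbounded at $t=b$, and the corresponding question at that endpoint is not covered
here.

\end{document}
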